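# How many plans reach the upper envelope in discrete-continuous dynamic programming?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value function of a dynamic program with discrete and continuous choices is an upper envelope, with one function for each sequence of discrete choices (a *plan*). We ask how many plans reach the envelope. In a textbook labor supply model with $T$ periods, all $2^T$ do. We show that this is exceptional. Consider a perfect-foresight life-cycle model with logarithmic utility, no borrowing and $k$ assets, at least one of them liquid. Non-negative incomes, returns and access to the other assets may depend arbitrarily on the history of binary choices. Suppose the utility costs of these choices are drawn in advance, independently and with a fixed bound on their densities. Then, for each fixed $k$ and discount factor in $(0,1]$, the expected number of plans that are optimal somewhere in a box of initial balances of fixed proportional width is $O(T^k)$. This order is attained. The proof rests on two general bounds for envelopes of non-linear functions. One uses the fading influence of late choices, and the other uses convexity.

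**Key Words:** dynamic programming, discrete choice, upper envelope, smoothed analysis

**JEL Classification:** C61, C63, D15

## 1 Introduction

Many economic models combine a continuous choice, such as saving, with discrete ones, such as working or trading an illiquid asset. They are commonly solved by the endogenous grid method (Carroll, 2006), followed by a step that discards sub-optimal solutions of the Euler equation. The fast upper-envelope scan (FUES) of Dobrescu and Shanker (2022) bases this step on a simple picture. Once a whole sequence of discrete choices, or plan, is fixed, the remaining problem is concave. The value function is the upper envelope of the resulting choice-specific value functions, and the policy jumps at its convex kinks.

This picture contains exponentially many curves, and their number matters. The guarantee stated for FUES assumes that the policies of *any* two plans stay at least $D$ apart, and it needs a grid spacing of order $D$. With $2^T$ plans and a bounded asset space, $D$ is at most of order $2^{-T}$. Yet only the plans that are optimal at some state affect the solution. How many of them are there?

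We answer this question for perfect-foresight life-cycle models with logarithmic utility, no borrowing, non-negative incomes and $k$ assets. Every plan can be optimal somewhere, even with a constant wage and a constant disutility of work. Now draw the utility cost of each period's choice independently from a bounded density. On a box of initial balances of fixed proportional width, the expected number of optimal plans is then $O(T^k)$ for each fixed discount factor $\beta\in(0,1]$, and this order is sharp. Incomes, returns and access to the illiquid assets may depend on past choices in any way. When $\beta<1$, the choices in the first $n$ periods follow only $O(n^k)$ patterns in expectation, however long the horizon.

We derive these results from two bounds that make no reference to saving. The first applies when plans that agree for a long time have value functions with similar slopes. Its main tool is an isolation lemma in which the tolerance between two plans depends on the first date at which they differ. The second applies when the choice-specific value functions are convex in suitable coordinates. The life-cycle model has both properties because, for a fixed plan, it is a linear Fisher market whose buyers are the dates.

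Our work builds on the upper-envelope methods of Fella (2014), Iskhakov et al. (2017), Druedahl and Jørgensen (2017) and Dobrescu and Shanker (2022). Iskhakov et al. list the kinks explicitly when retirement is permanent, a case with only linearly many feasible plans. A recent preprint (arXiv:2612.26923) proves that the policy has finitely many affine segments in a class of non-convex saving problems. We know of no earlier polynomial count for borrowing-constrained saving models with arbitrary history dependence.

In the wider literature, averaging over perturbed data is the smoothed analysis of Spielman and Teng (2004). The closest results concern $n$ binary variables and random *linear* objectives with densities at most $\phi$. The expected number of Pareto optima is $O(n^2\phi)$ with one such objective and one arbitrary objective (Beier and Vöcking, 2004; Beier et al., 2007). With $k$ random objectives and quasi-concave densities it is $O(n^{2k}\phi^k)$ (Brunsch and Röglin, 2015, improving Moitra and O'Donnell, 2012). Nikolova et al. (2006), Kelner and Nikolova (2007) and Black and Criado (2024) count the vertices of random projections of polytopes.

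These results do not answer our question, for two reasons. With borrowing constraints, the value of a plan is not determined by a few linear statistics. And discounting inflates the density of the date $t$ cost by $\beta^{-t}$, so a bound that is polynomial in the largest density is exponential in $T$.

Section 2 states the results for versions of the three applications in Dobrescu and Shanker (2022) and gives the lower bounds. Section 3 proves the general bounds and applies them. Section 4 concludes.

## 2 Illustrative applications

Dates are $t=0,\dots,T-1$ and the discount factor is $\beta\in(0,1]$. We write

$$A=\sum_{t<T}\beta^t,\qquad B=\sum_{t<T}\beta^{-t}.$$

### 2.1 Application 1: Finite horizon work choice model

#### 2.1.1 Model environment

An agent with initial wealth $x$ picks a plan $d\in\{0,1\}^T$, where $d_t=1$ means working at date $t$. Work pays one unit and has utility cost $\chi_t$. Savings must be non-negative and earn the gross return $1/\beta$. The agent maximizes

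$$\sum_{t<T}\beta^t(\log c_t-\chi_td_t).$$

#### 2.1.2 Every plan can be optimal

Let $\chi_t=1/2$ for all $t$. Feasibility implies $\sum_t\beta^t(c_t-d_t)\le x$. Since $\log c\le\log2-1+c/2$, lifetime utility is at most

$$A(\log 2-1)+x/2 .$$

Equality holds exactly when $c_t=2$ at every date and the lifetime budget binds. Plan $d$ achieves this at

$$x^d=\sum_t\beta^t(2-d_t)\in[A,2A].$$

No borrowing is needed, because consumption exceeds income at every date.

Thus all $2^T$ plans reach the envelope on $[A,2A]$. If $\beta<1$ is rational, the numbers $x^d$ are distinct by the rational root theorem, and each plan is the *only* optimum at its own $x^d$. The mechanism is the indifference over the timing of work discussed by Ljungqvist and Sargent (2006).

#### 2.1.3 Perturbing the costs

Now let the $\chi_t$ be drawn independently before date 0 and be known to the agent. They are not taste shocks, and the value function keeps its kinks. The randomness only measures how common a parameter vector is.

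Take $T=60$, $\beta=0.96$ and $\chi_t$ uniform on $[0.495,0.505]$. Proposition 1 below shows that fewer than 640 plans reach the envelope on $[A,2A]$ in expectation. Without the perturbation there are more than $10^{18}$.

### 2.2 Application 2: Several assets with investment frictions

#### 2.2.1 Model environment

Let $\mathbb D\subset\{0,1\}^T$ be any non-empty set of plans. The agent has $k$ accounts. At each date $t$, a plan $d$ determines

- an income $y_t(d)\ge0$,
- a set $O_t(d)$ of open accounts, which always contains the liquid account 1,
- gross returns $R^i_t(d)>0$.

These may depend in any way on $d_0,\dots,d_t$, but not on later choices.

Balances start at $x_0=x$. The agent chooses end-of-period balances $a^i_t\ge0$, with $a_t^i=x_t^i$ for $i\notin O_t(d)$, and

$$c_t=y_t(d)+\sum_{i=1}^k(x^i_t-a^i_t),\qquad x^i_{t+1}=R^i_t(d)\,a^i_t .$$

For an arbitrary function $h\colon\mathbb D\to\mathbb R$, the agent maximizes

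$$\sum_{t<T}\beta^t(\log c_t-\chi_td_t)+h(d). \tag{1}$$

Application 1 is a special case. So is the investment friction model of Dobrescu and Shanker (2022) with logarithmic utility, known incomes and no bequest: take $k=2$ and open account 2 when $d_t=1$. Returns to experience, pension rules and utility costs of re-entering work are also covered.

Initial balances range over a box

$$\mathbb X=\prod_{i=1}^k[\underline x^i,\ \mathrm e^{\Lambda}\underline x^i],\qquad \underline x^i>0,\quad\Lambda>0 .$$

Let $N$ be the number of plans that are optimal at some $x\in\mathbb X$. Let $N_n$ be the number of distinct initial segments $(d_0,\dots,d_{n-1})$ of these plans, so that $N_T=N$. When $k=1$, a *crossing point* is a state with more than one optimal plan, and $J$ is the number of crossing points.

#### 2.2.2 The number of optimal plans

**Proposition 1** *In the model of Section 2.2.1, let the costs $\chi_t$ be independent with densities at most $\phi$, and let all other data be fixed.*

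1. *For every $n\le T$,*
$$\mathbb E N_n\le \mathrm e^k\left(1+\frac{4\phi\Lambda An}{k}\right)^k .$$
2. *We also have*
$$\mathbb EN\le 8^k\left(1+\frac{16\phi\Lambda AB}{k}\right)^{k/2}.$$
3. *If $k=1$, then $N\le J+1$ almost surely and*
$$\mathbb EJ\le\min\left\{\phi\Lambda AT,\ \sqrt{\phi\Lambda AB}\right\}.$$
*For any $\eta\in(0,1)$, with probability at least $1-\eta$, $\log c_0$ jumps down by at least $\eta/(\phi\Lambda AB)$ at every crossing point.*

*In particular, $\mathbb EN=O(T^k)$ for fixed $k,\phi,\Lambda$ and $\beta\in(0,1]$, uniformly in $\mathbb D,y,O,R$ and $h$.*

The proof is in Section 3.5. The last sentence follows from item 1 when $\beta<1$, since $A\le1/(1-\beta)$. It follows from item 2 when $\beta=1$, since then $A=B=T$. The number in Section 2.1.3 comes from item 3 with $\phi=100$, $\Lambda=\log2$, $A<22.9$ and $B<254$.

#### 2.2.3 The order is attained

**Proposition 2** *Let $\beta\in(0,1]$ and let $T$ be a multiple of $k$. There is an instance of Proposition 1 with $\phi=2k(2k+1)$ and $\Lambda=\log3$ in which $N\ge(1+T/k)^k$ almost surely.*

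**Proof.** Split the dates into consecutive phases $I_1,\dots,I_k$ of length $T/k$. Account $i$ opens at the start of phase $i$ and stays open. Let $\mathbb D=\{0,1\}^T$, $y_t=d_t$, $h=0$, and let all returns be $1/\beta$. For $t\in I_i$, draw $\chi_t$ uniformly from $[1/(2i+1),1/(2i)]$.

Pick $\gamma_i\in[2i,2i+1]$ and set $1/\gamma_{k+1}=0$. For each $i$, feasibility implies

$$\sum_{t\in I_1\cup\dots\cup I_i}\beta^t(c_t-d_t)\le x^1+\dots+x^i .$$

Multiply by $1/\gamma_i-1/\gamma_{i+1}\ge0$, sum over $i$, and use $\log c\le\log\gamma_i-1+c/\gamma_i$. This shows that (1) is at most

$$\sum_i\sum_{t\in I_i}\beta^t(1/\gamma_i-\chi_t)\,d_t$$

plus a term that depends only on $x$ and $\gamma$.

The plan that works at $t\in I_i$ exactly when $\chi_t<1/\gamma_i$ maximizes this bound. It attains the bound by consuming $\gamma_i$ throughout phase $i$, provided that

$$x^i=\sum_{t\in I_i}\beta^t(\gamma_i-d_t).$$

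This state lies in $\mathbb X$ if we take $\underline x^i=(2i-1)\sum_{t\in I_i}\beta^t$. As $\gamma_i$ varies, the set of working dates in phase $i$ almost surely takes $1+T/k$ values. The $\gamma_i$ can be varied separately. ■

### 2.3 Application 3: Discrete housing choice model

#### 2.3.1 Model environment

A house purchase acts as a negative income, so Proposition 1 does not cover it. We can still bound the number of crossing points with no assumption on the shape of the continuation value. Let $x\in[\underline x,\bar x]$ be cash on hand, let $a$ be the total outlay on assets and housing, and write

$$V(x)=\max_{d\in\mathbb D,\ a<x}\ \big\{\alpha\log(x-a)+G^d(a)-\delta\cdot d\big\}. \tag{2}$$

Here $\alpha>0$, $\mathbb D\subset\{0,1\}^n$, and $a$ ranges over a compact set. The functions $G^d$ are upper semicontinuous, do not depend on $\delta$, and may equal $-\infty$. With $H$ house sizes and known incomes, $d$ has one coordinate for each date and size, so $n=TH$. The vector $\delta$ holds the corresponding discounted utility costs.

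#### 2.3.2 The number of crossing points

**Proposition 3** *Let the coordinates of $\delta$ be independent, with density bounds that sum to $\Phi$. Suppose that, almost surely, $V$ is finite on $[\underline x,\bar x]$ and every optimal choice there has consumption at least a constant $\underline c>0$. Then the number $J$ of crossing points satisfies*

$$\mathbb EJ\le\left\lceil\frac{2(\bar x-\underline x)}{\underline c}\right\rceil\sqrt{\alpha\Phi\log2}.$$

Without discounting, and with densities at most $\phi$, we have $\Phi=\phi TH$. For a fixed wealth range and consumption bound, the expected number of crossing points is then $O(\sqrt{TH})$, although there are $H^T$ plans.

## 3 Theoretical foundations

### 3.1 The general upper-envelope problem

Let $\mathbb D\subset\{0,1\}^n$ be non-empty, with coordinates $t=0,\dots,n-1$, and let $Z=[0,1]^k$. Each plan has a continuous, non-random function $Q^d\colon Z\to\mathbb R$, its value after the continuous choices have been optimized. The costs $\delta_t$ are independent, and $\delta_t$ has a density at most $\phi_t$. Set

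$$V(z)=\max_{d\in\mathbb D}\ \{Q^d(z)-\delta\cdot d\},\qquad \Phi=\sum_t\phi_t .$$

We define $N$ and $J$ as before. For $d\ne d'$, let $\tau(d,d')$ be the first coordinate at which the two plans differ. Volume is denoted by $|\cdot|$.

The first assumption says that late choices have little effect on slopes.

**Assumption 1** *There are $\omega_0\ge\dots\ge\omega_{n-1}\ge0$ such that, for all $d\neq d'$, the function $Q^d-Q^{d'}$ is $\omega_{\tau(d,d')}$-Lipschitz in the sup norm on $Z$. We write $W=\sum_t\phi_t\omega_t$.*

The second says that the functions are convex with slopes in a common bounded set.

**Assumption 2** *There are $\Omega>0$ and a set $P\subset\mathbb R^k$ of $\ell_1$-diameter at most $\Omega$ such that each $Q^d$ is convex and has a subgradient in $P$ at every point of $Z$.*

### 3.2 Proof of the bound under fading influence

We begin at a single state. Fix real numbers $q(d)$ and write $v(d)=q(d)-\delta\cdot d$.

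**Definition 1** *Given tolerances $\epsilon_0\ge\dots\ge\epsilon_{n-1}\ge0$, a plan $d$ is a* contender *if*

$$v(d')\le v(d)+\epsilon_{\tau(d,d')}\quad\text{for all }d'\ne d .$$

With equal tolerances, the contenders are the plans within $\epsilon$ of the optimum. That case is the subject of the isolation lemma of Mulmuley et al. (1987) and its extensions by Beier and Vöcking (2006) and Röglin and Teng (2009). We use their device of trapping individual costs near thresholds. The new point is that each density is paired with its own tolerance.

**Claim 1** *For every $r\ge1$, the number $\nu$ of contenders satisfies*

$$\mathbb E\,\nu^r\le\prod_t\left(1+2^{r+1}\phi_t\epsilon_t\right).$$

**Proof.**

*Part 1: An exchange property.* Let $d$ be a contender, and let $d'\ne d$ satisfy $v(d')\ge v(d)$. Put $s=\tau(d,d')$. We show that some contender $d''$ has $\tau(d,d'')=s$.

Let $d''$ be a best plan among those that agree with $d'$ on coordinates $0,\dots,s$. Then $v(d'')\ge v(d)$. Take any plan $f\neq d''$.

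- If $\tau(d'',f)>s$, then $v(f)\le v(d'')$.
- If $\tau(d'',f)<s$, then $\tau(d,f)=\tau(d'',f)$, so $v(f)\le v(d)+\epsilon_{\tau(d'',f)}$.
- If $\tau(d'',f)=s$, then $f=d$ or $\tau(d,f)>s$, so $v(f)\le v(d)+\epsilon_s$.

In each case $v(f)\le v(d'')+\epsilon_{\tau(d'',f)}$. Hence $d''$ is a contender.

*Part 2: The tree of contenders.* The set $C$ of contenders is non-empty, since it contains every optimal plan. Split it in two at the first coordinate on which its members disagree, and repeat until single plans remain. This gives a full binary tree with $\nu$ leaves.

Label a leaf of depth $j$ by the coordinates $t_1<\dots<t_j$ and values $b_1,\dots,b_j$ on the path to it. Distinct leaves have distinct labels. Given a label, let

$$\mathbb D_l=\{d\in\mathbb D: d_{t_i}=b_i\text{ for all }i\le l\}.$$

The node at depth $l$ on the path is $C\cap\mathbb D_l$.

Fix $1\le l\le j$. For $b\in\{0,1\}$, let $f^b$ be a best plan in $\{d\in\mathbb D_{l-1}:d_{t_l}=b\}$, and let $d^b$ be a contender in the same set. We show that $f^b$ and $d^b$ agree on coordinates $0,\dots,t_l$.

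If they do not, then $s=\tau(d^b,f^b)$ is less than $t_l$ and is none of $t_1,\dots,t_{l-1}$. Let $m$ be the number of the $t_i$ below $s$, so that $s<t_{m+1}$. By Part 1, some contender first differs from $d^b$ at $s$. Both lie in $C\cap\mathbb D_m$. This contradicts the fact that this node first splits at $t_{m+1}$.

Since $\tau(d^0,d^1)=t_l$, it follows that $\tau(d^0,f^1)=t_l$. Therefore

$$v(f^1)\le v(d^0)+\epsilon_{t_l}\le v(f^0)+\epsilon_{t_l},$$

and the same holds with 0 and 1 exchanged.

Write $v(f^1)-v(f^0)=g_l-\delta_{t_l}$. For a fixed label, $g_l$ is a function of the costs other than $\delta_{t_1},\dots,\delta_{t_l}$, because those coordinates are constant on each of the two sets over which we maximize. We have shown that a label can occur only if

$$|\delta_{t_l}-g_l|\le\epsilon_{t_l}\qquad\text{for }l=1,\dots,j. \tag{3}$$

*Part 3: Counting labels.* The cost $\delta_{t_l}$ does not appear in the inequalities of (3) with index above $l$. Integrating over $\delta_{t_1}$, then $\delta_{t_2}$, and so on, shows that a fixed label occurs with probability at most $\prod_l2\phi_{t_l}\epsilon_{t_l}$.

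In a full binary tree, the weights $2^{-j}$ of the leaves sum to one, where $j$ is the depth. Jensen's inequality gives

$$\nu^r=\Big(\sum_{\text{leaves}}2^{-j}\,2^{j}\Big)^r\le\sum_{\text{leaves}}2^{(r-1)j}.$$

Each set of $j$ coordinates carries at most $2^j$ labels. Taking expectations,

$$\mathbb E\nu^r\le\sum_{I\subset\{0,\dots,n-1\}}\ \prod_{t\in I}2^{r+1}\phi_t\epsilon_t,$$

which is the stated product. ■

**Proposition 4** *Under Assumption 1, for every $r\ge1$,*

$$(\mathbb EN^r)^{1/r}\le \mathrm e^k\left(1+\frac{2^rW}{rk}\right)^k .$$

**Proof.** Divide $Z$ into $m^k$ cubes of side $1/m$. A plan that is optimal somewhere in a cube is a contender at its center, with tolerances $\epsilon_t=\omega_t/(2m)$. By Claim 1 and Minkowski's inequality,

$$(\mathbb EN^r)^{1/r}\le m^k\exp\left(\frac{2^rW}{rm}\right).$$

Take $m=1+\lfloor2^rW/(rk)\rfloor$. ■

Under discounting, $\phi_t$ grows like $\beta^{-t}$ and $\omega_t$ will shrink like $\beta^t$, so $W$ is linear in the horizon. Without discounting $W$ is quadratic, and we need a second argument.

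### 3.3 Proof of the bound under convexity

For a convex body $S\subset\mathbb R^k$, let

$$S^*=\{q:|q\cdot(z-z')|\le1\text{ for all }z,z'\in S\}$$

be the polar of $S-S$. We use two published inequalities. An origin-symmetric convex body $K$ and its polar satisfy $|K||K^\circ|\ge\pi^k/k!$ (Kuperberg, 2008). Every convex body satisfies $|S-S|\le\binom{2k}{k}|S|\le4^k|S|$ (Rogers and Shephard, 1957). Together they give

$$|S|\,|S^*|\ge\frac{(\pi/4)^k}{k!}. \tag{4}$$

By (4), a plan that is nearly optimal on only a small set of states accounts for a large set of slopes. This use of the volume product comes from polytope approximation (Arya et al., 2012). Let $\nu_\epsilon(z)$ be the number of plans whose value at $z$ is within $\epsilon$ of $V(z)$.

**Claim 2** *Under Assumption 2, for every cost vector $\delta$ and every $0<\epsilon\le\Omega$,*

$$N^2\le\left(\frac{23\,\Omega}{\epsilon}\right)^k\int_Z\nu_\epsilon(z)^2\,dz .$$

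**Proof.**

*Part 1: A set of states and a set of slopes for each plan.* For each of the $N$ plans, pick a state $z_d$ where it is optimal and a subgradient $p_d\in P$ of $Q^d$ there. Define the convex function

$$\Delta_d(z)=V(z)-V(z_d)-p_d\cdot(z-z_d).$$

The subgradient inequality shows that plan $d$ is within $\Delta_d(z)$ of the optimum at $z$. In particular $\Delta_d\ge0$. Since $V$ has a subgradient $p\in P$ at $z$, we also have $\Delta_d(z)\le(p-p_d)\cdot(z-z_d)\le\Omega$. Set

$$S_d=\{z\in Z:\Delta_d(z)\le\epsilon\},\qquad M_d=p_d+\tfrac\epsilon2S_d^* .$$

By convexity, $S_d$ contains $z_d+(\epsilon/\Omega)(Z-z_d)$. So $M_d$ lies within $\ell_1$-distance $\Omega/2$ of $p_d$. All the sets $M_d$ therefore lie in one $\ell_1$-ball of radius $3\Omega/2$, whose volume is $(3\Omega)^k/k!$. By (4),

$$\frac1{|M_d|}\le k!\left(\frac8{\pi\epsilon}\right)^k|S_d| . \tag{5}$$

*Part 2: Overlapping slopes force overlapping states.* Let $q\in M_d$. Then the linear function $(q-p_d)\cdot z$ varies by at most $\epsilon/2$ on $S_d$. Put $F(z)=V(z)-q\cdot z$, let $z^\star$ minimize $F$ on $Z$, and let

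$$L_q=\{z\in Z:F(z)\le F(z^\star)+\epsilon/2\}.$$

If $z\notin S_d$, there is a point $z'$ strictly between $z_d$ and $z$ with $\Delta_d(z')=\epsilon$. Then $F(z')-F(z_d)\ge\epsilon/2$, and convexity gives $F(z)-F(z_d)>\epsilon/2$. Hence $L_q\subset S_d$, and in particular $z^\star\in S_d$.

For $z\in S_d$ it follows that

$$F(z)-F(z^\star)=\Delta_d(z)-\Delta_d(z^\star)-(q-p_d)\cdot(z-z^\star)\le\tfrac32\epsilon .$$

By convexity, $z^\star+\frac13(S_d-z^\star)\subset L_q$. The set $L_q$ does not depend on the plan, so

$$M_d\cap M_{d'}\ne\emptyset\quad\Longrightarrow\quad|S_d|\le3^k|S_d\cap S_{d'}| . \tag{6}$$

*Part 3: Counting.* The function $\sum_d\mathbb 1_{M_d}/|M_d|$ has integral $N$ and vanishes outside the ball from Part 1. The Cauchy–Schwarz inequality gives

$$N^2\le\frac{(3\Omega)^k}{k!}\sum_{d,d'}\frac{|M_d\cap M_{d'}|}{|M_d||M_{d'}|}\le\frac{(3\Omega)^k}{k!}\sum_{d,d':\,M_d\cap M_{d'}\ne\emptyset}\frac1{|M_d|}.$$

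By (5) and (6), this is at most

$$\left(\frac{72\,\Omega}{\pi\epsilon}\right)^k\sum_{d,d'}|S_d\cap S_{d'}| .$$

The last sum equals $\int_Z(\sum_d\mathbb 1_{S_d})^2$, which is at most $\int_Z\nu_\epsilon^2$. Finally, $72/\pi<23$. ■

**Proposition 5** *Under Assumption 2,*

$$(\mathbb EN^2)^{1/2}\le8^k\left(1+\frac{8\,\Omega\Phi}{k}\right)^{k/2}.$$

**Proof.** Take $\epsilon=\min\{\Omega,k/(8\Phi)\}$. Claim 1 with equal tolerances gives $\mathbb E\nu_\epsilon(z)^2\le\exp(8\Phi\epsilon)\le \mathrm e^k$ at every $z$. Take expectations in Claim 2 and use $23\,\mathrm e<64$. ■

### 3.4 Crossing points with one state

When $k=1$, we can count the crossing points themselves. Let $\kappa(z)=V'(z+)-V'(z-)$ be the size of the kink at $z$.

**Proposition 6** *Let $k=1$ and let Assumption 2 hold. Almost surely, $N\le J+1$ and every crossing point is an interior point with $\kappa>0$. Moreover,*

$$\mathbb E\sum_{\text{crossing points }z}\frac1{\kappa(z)}\le\Phi,\qquad \mathbb EJ^2\le\Omega\Phi .$$

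*If Assumption 1 also holds, then $\mathbb EJ\le W$.*

**Proof.** Fix a coordinate $t$ that is not constant on $\mathbb D$, and condition on the other costs. Define the convex Lipschitz functions

$$V^b(z)=\max_{d:\,d_t=b}\Big\{Q^d(z)-\sum_{s\ne t}\delta_sd_s\Big\},\qquad b\in\{0,1\},$$

and put $g=V^1-V^0$. Optimal plans disagree in coordinate $t$ exactly on the set $C_t=\{z:g(z)=\delta_t\}$. The crossing points are the union of the sets $C_t$.

The area formula (Evans and Gariepy, 1992) states that, for Lipschitz $g$ and Borel $\psi\ge0$,

$$\int\psi(z)|g'(z)|\,dz=\int\sum_{z:\,g(z)=y}\psi(z)\,dy .$$

Let $U$ be the set of interior points at which $V^0$ and $V^1$ are differentiable with different derivatives. Outside $U$ we have $g'=0$ almost everywhere. Taking $\psi=\mathbb 1_{Z\setminus U}$ shows that $C_t\subset U$ almost surely. In that case $\kappa=|g'|>0$ on $C_t$. Taking $\psi=\mathbb 1_U/|g'|$ gives

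$$\mathbb E\sum_{z\in C_t}\frac1{\kappa(z)}\le\phi_t . \tag{7}$$

Summing over $t$ proves the first bound. The kinks of $V$ sum to at most $\Omega$, so the Cauchy–Schwarz inequality gives $J^2\le\Omega\sum_z1/\kappa(z)$. This proves the second bound.

Now add Assumption 1. At a crossing point $z$, let $t$ be the first coordinate on which optimal plans disagree. Choose optimal plans $d,d'$ with $d_t=1$ and $d'_t=0$, so that $\tau(d,d')=t$. Up to constants, the convex functions $Q^d$ and $Q^{d'}$ touch $V^1$ and $V^0$ from below at $z$, and therefore have the same derivatives there. Thus $\kappa(z)\le\omega_t$. It follows that

$$J\le\sum_t\sum_{z\in C_t}\frac{\omega_t}{\kappa(z)},$$

and (7) gives $\mathbb EJ\le W$.

It remains to compare $N$ and $J$. Assume $\mathbb D$ has at least two plans, and consider the largest margin, over $z\in Z$, of plan $d$ above its best rival. This margin is strictly increasing in $s$ when each cost $\delta_t$ is replaced by $\delta_t-s(2d_t-1)$. By Fubini's theorem it is zero with probability zero. So almost surely every plan counted by $N$ is the unique optimum somewhere. The optimal plan is constant between crossing points, which gives $N\le J+1$. ■

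**Remark 1** The exponent in Proposition 5 and the constant in $\mathbb EJ^2\le\Omega\Phi$ are sharp. Split the coordinates into $k$ groups of size $n_1$, and allow at most $m\le n_1$ ones in each group. Let $m_i(d)$ count the ones in group $i$, put $Q^d(z)=(m/n_1)\sum_im_i(d)z_i$, and draw the costs uniformly from $[0,1]$. Then $\Omega\Phi=k^2m^2$.

As $z_i$ runs from 0 to 1, the choice in group $i$ changes $\min\{m,Y_i\}$ times, where the $Y_i$ are independent binomial variables with mean $m$. Since $\mathbb E\min\{m,Y_i\}\ge m-\sqrt m/2$, we get $\mathbb EN\ge(\sqrt{\Omega\Phi}/(2k))^k$. For $k=1$, the ratio $\mathbb EJ/\sqrt{\Omega\Phi}$ tends to one as $m\to\infty$.

### 3.5 Proofs for the applications

In the model of Section 2.2.1, write $x^i=\underline x^i\mathrm e^{\Lambda z_i}$ and $\delta_t=\beta^t\chi_t$. Then $\phi_t=\phi\beta^{-t}$ and $\Phi=\phi B$. Let $Q^d(z)$ be $h(d)$ plus the largest value of $\sum_t\beta^t\log c_t$ under plan $d$. Put $A_t=\sum_{s=t}^{T-1}\beta^s$.

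Although $Q^d$ is concave in the balances, it is convex in their logarithms. The proof below identifies the saving problem with the program of Eisenberg and Gale (1959). It uses the known fact that adding buyers to a linear market raises prices (see Jain and Vazirani, 2010, on competition monotonicity), which we prove for completeness.

**Claim 3** *The functions $Q^d$ satisfy Assumptions 1 and 2 with $\omega_t=2\Lambda A_t$ and $\Omega=2\Lambda A$. If $k=1$, the factors 2 can be dropped.*

**Proof.**

*Part 1: The market.* Call the $k$ initial balances and the $T$ incomes *goods*, and let $w_j$ be the amount of good $j$. A unit of money follows a *route*. At each date it stays in its account or, if that account is open, it may move to another open account or be consumed. Incomes start in account 1.

Let $\rho_{sj}$ be the most date $s$ consumption that any route delivers per unit of good $j$, and zero if there is no such route. Put $u_{sj}=\rho_{sj}w_j$. This number depends on the plan only through $d_0,\dots,d_s$.

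Following the money pro rata splits any feasible path into routes. Conversely, any assignment of the goods to routes is feasible. Hence

$$Q^d(z)=h(d)+\max_\xi\sum_s\beta^s\log\Big(\sum_ju_{sj}\xi_{sj}\Big), \tag{8}$$

where the shares satisfy $\xi_{sj}\ge0$ and $\sum_s\xi_{sj}\le1$. The maximum is finite and attained, since $u_{s1}>0$ for every $s$.

Let $c_s$ denote consumption at a maximizer. The Kuhn–Tucker conditions provide prices $\mu_j\ge0$ such that

$$\frac{\beta^su_{sj}}{c_s}\le\mu_j,\ \text{ with equality if }\xi_{sj}>0,\qquad \mu_j\sum_s\xi_{sj}=\mu_j . \tag{9}$$

Multiplying by $\xi_{sj}$ and summing gives

$$\sum_j\mu_j\xi_{sj}=\beta^s,\qquad\sum_j\mu_j=A . \tag{10}$$

Date $s$ thus acts as a buyer with budget $\beta^s$.

*Part 2: Convexity.* For fixed $\xi$, the objective in (8) is a positive combination of logarithms of sums of exponentials of affine functions of $z$. It is therefore convex in $z$, and so is $Q^d$.

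At a maximizer, (9) shows that the gradient of this objective is $\Lambda(\mu_1,\dots,\mu_k)$, where the first $k$ goods are the initial balances. This vector is a subgradient of $Q^d$. It is non-negative, and by (10) its entries sum to at most $\Lambda A$. This proves Assumption 2.

*Part 3: Later dates only raise prices.* Fix $t$, and let $\xi',c',\mu'$ solve the same program with only the buyers $s<t$. For $t=0$, take $\mu'=0$. We show that $\mu\ge\mu'$.

Suppose not, and let

$$\lambda=\min_{j:\,\mu'_j>0}\ \mu_j/\mu'_j<1 .$$

A good with $\mu_j'>0$ is valued by some buyer, so $\mu_j>0$ and $\lambda>0$. Let $\mathcal G$ be the set of goods that attain the minimum. Let $\mathcal S$ be the set of buyers who hold some good of $\mathcal G$ under $\xi'$. This set is non-empty.

Take $s\in\mathcal S$ and $j\in\mathcal G$ with $\xi'_{sj}>0$. Applying (9) in both markets gives $c_s\ge c'_s/\lambda$. If $\mu_l\xi_{sl}>0$ for some good $l$, then

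$$0<\mu_l=\frac{\beta^su_{sl}}{c_s}\le\lambda\,\frac{\beta^su_{sl}}{c'_s}\le\lambda\mu'_l ,$$

so $l\in\mathcal G$. In the full market, the buyers in $\mathcal S$ therefore spend their whole budgets on $\mathcal G$. By (9) and (10) and their counterparts in the smaller market,

$$\sum_{s\in\mathcal S}\beta^s\le\sum_{j\in\mathcal G}\mu_j=\lambda\sum_{j\in\mathcal G}\mu'_j\le\lambda\sum_{s\in\mathcal S}\beta^s .$$

This is a contradiction. Hence $\mu-\mu'\ge0$, and its entries sum to $A_t$.

*Part 4: Fading influence.* Two plans with $\tau(d,d')=t$ have the same market with buyers $s<t$, so we can use the same $\mu'$ for both. By Part 3, their subgradients at any $z$ differ by at most $2\Lambda A_t$ in $\ell_1$-norm, or by at most $\Lambda A_t$ if $k=1$. Integrating along segments proves Assumption 1. ■

**Proof of Proposition 1.** For item 1, condition on the costs at dates $t\ge n$. For each initial segment $\sigma$ of length $n$, let $Q^\sigma$ be the maximum of $Q^d-\sum_{t\ge n}\delta_td_t$ over the plans that extend $\sigma$.

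Then $Q^\sigma-Q^{\sigma'}$ is a maximum of minima of $\omega_{\tau(\sigma,\sigma')}$-Lipschitz functions, so the segments satisfy Assumption 1. Since $\beta^{-t}A_t\le A$, we have

$$W=\sum_{t<n}2\phi\Lambda\beta^{-t}A_t\le2\phi\Lambda An .$$

Proposition 4 with $r=1$ gives item 1.

Item 2 is Proposition 5 with $\Omega\Phi=2\phi\Lambda AB$.

The bounds on $N$ and $J$ in item 3 are Proposition 6 with $W\le\phi\Lambda AT$ and $\Omega\Phi=\phi\Lambda AB$. By the same proposition and Markov's inequality, with probability at least $1-\eta$ every crossing point has $\kappa\ge\eta/(\phi B)$.

By the envelope theorem for the concave problem of a fixed plan, the slope of $Q^d$ in $z$ is $\Lambda x/c_0$. Part 2 of Claim 3 then gives $x/c_0\le A$. If $c_-$ and $c_+$ are the left and right limits of date 0 consumption at a crossing point, we obtain

$$\kappa=\frac{\Lambda x}{c_+}\left(1-\frac{c_+}{c_-}\right)\le\Lambda A\log\frac{c_-}{c_+}.$$

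This completes item 3. ■

**Proof of Proposition 3.** Divide $[\underline x,\bar x]$ into $\lceil2(\bar x-\underline x)/\underline c\rceil$ intervals of equal length $\ell\le\underline c/2$. On an interval $[x_0,x_0+\ell]$, almost surely every optimal outlay satisfies $a\le x_0-\ell$. Impose this restriction in (2) and drop the plans it makes infeasible. The optimal plans do not change.

Write $x=x_0-\ell+\ell\,2^z$ with $z\in[0,1]$. For each remaining $a$,

$$\alpha\log(x-a)=\alpha\log\big(\ell\,2^z+(x_0-\ell-a)\big)$$

is convex in $z$, with slope in $[0,\alpha\log2]$. Maximizing over $a$ preserves both properties. Proposition 6 applies on each interval with $\Omega=\alpha\log2$, and we sum over the intervals. ■

## 4 Conclusion

A discrete-continuous problem has exponentially many choice-specific value functions, and all of them can appear on the upper envelope. In the life-cycle model of Section 2.2, independent perturbations of the utility costs reduce the expected number to order $T^k$ for each fixed discount factor, and this order is attained. With one asset and no discounting, the smallest proportional jump in consumption is at least of order $T^{-2}$ at any fixed confidence level. Separation among the plans that actually cross on the envelope is thus a much weaker requirement than separation among all plans.

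These results describe the solution itself. They are not a correctness proof for any scan. We also do not claim that the dependence on $1-\beta$ in Proposition 1 is sharp.

The main restriction is that Claim 3 uses logarithmic utility and perfect foresight. Under income risk, a plan assigns a choice to every history of shocks, so our general bounds need a separate perturbation for every history. How many plans reach the envelope when only one cost per date is perturbed remains open.
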